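\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bI{\mathbb{I}}
\def\Fb{\overline{F}}
\def\Gb{\overline{G}}
\def\Fh{\widehat{F}}
\def\Ft{\widetilde{F}}
\def\sh{\widehat{\sigma}}
\def\cV{\mathcal{V}}
\def\cN{\mathcal{N}}
\def\OP{O_{\mathbb{P}}}
\def\oP{o_{\mathbb{P}}}
\def\cvl{\stackrel{\mathcal{L}}{\longrightarrow}}

\title{Beyond Woodroofe's condition: local minimax estimation of a randomly
truncated distribution whose tail has a power expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a continuous heavy-tailed distribution function $F$
from randomly right-truncated data, when truncation may be so strong that the
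Lynden-Bell estimator loses the rate $\sqrt n$. We suppose that $1-F$ is a sum
of $m$ powers of $x$, with unknown coefficients and exponents and leading order
$x^{-1/\gamma_1}$, up to a remainder $O(x^{-\tau})$ with $\tau>1/\gamma_1$. For
every continuous truncating distribution with unbounded support, we find the
local minimax rate. It is attained by an extrapolation which uses only $m$,
$\tau$ and a lower bound on the exponents. Suppose further that the truncating
tail is equivalent to a multiple of $x^{-1/\gamma_2}$. If $\gamma_1=\gamma_2$,
we obtain the exact minimax constant, and the Lynden-Bell estimator has
efficiency $1/(\tau\gamma_1)<1$. If $\gamma_1>\gamma_2$, that estimator is
suboptimal by a power of $n$, and not knowing $\tau$ replaces $n$ by
$n/\log\log n$ in the optimal rate. Burr and Fr\'echet distributions can be
estimated at the rate $n^{-1/2+o(1)}$ whatever $\gamma_1$ and $\gamma_2$ are.
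\end{abstract}

\section{Introduction}

Randomly truncated samples occur in astronomy, insurance and survival analysis.
Two independent variables $X$ and $Y$, with distribution functions $F$ and $G$,
are recorded only if $X\le Y$, and $F$ has to be recovered from $n$ recorded
pairs. The standard tool is the nonparametric maximum likelihood estimator
$F_n$ of Lynden-Bell \cite{LB}. Its Gaussian theory \cite{Woo,WJT,KG,SW} and
the corresponding efficiency theory \cite{vdV} rest on Woodroofe's condition
\begin{equation}\label{woo}
\int \frac{dF}{\Gb}<\infty ,\qquad\text{where }\Gb=1-G .
\end{equation}
This condition is restrictive. It fails when $F=G$. In the equivalent
left-truncated model, it fails whenever the lifetime and the entry time both
have a positive continuous density at the origin.

Extreme value statistics for truncated data began with Gardes and Stupfler
\cite{GS}, for heavy-tailed $F$ and $G$ with extreme value indices $\gamma_1$
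and $\gamma_2$. Worms and Worms \cite{WW} estimated $\gamma_1$ and extreme
quantiles by integrating against the tail of $F_n$. They required
$\gamma_1<\gamma_2$, pointed out that this implies \eqref{woo}, and suggested
that the restriction could not be avoided for their limit theorem. The related
estimators of \cite{BMN,MNB} are studied under the same restriction.

In these works $F_n$ is the starting point and the tail is the target. We go in
the opposite direction. When \eqref{woo} fails, the error of $F_n(x)$, even at
a central point $x$, comes from the largest observations. An assumption such as
the second order condition of \cite{WW} should therefore carry information on
the whole distribution. We ask how well $F$ can then be estimated, and whether
$F_n$ is still the right estimator.

We answer this when $\Fb(x)\sim c_1x^{-\alpha}$, $\alpha=1/\gamma_1$, is a
finite sum of unknown powers up to a remainder $O(x^{-\tau})$, $\tau>\alpha$.
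For every continuous $G$ with unbounded support, the local minimax rate is
\[
t_n^{-\tau}+\Big(\frac1n\int_1^{t_n}\frac{dF}{\Gb}\Big)^{1/2},
\qquad\text{where}\quad n\Gb(t_n)=t_n^{2\tau-\alpha},
\]
and it is attained without knowing $G$ or the exponents. If
$\Gb(x)\sim c_2x^{-\beta}$, $\beta=1/\gamma_2$, the relative errors at a fixed
point compare as follows, where $v$ is an explicit constant.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|ccc}
 & \gamma_1<\gamma_2 & \gamma_1=\gamma_2 & \gamma_1>\gamma_2\\ \hline
\text{Lynden-Bell} & n^{-1/2} & \sqrt{v\log n/n} & n^{-\alpha/(\alpha+\beta)}\\
\text{Optimal} & n^{-1/2} & \sqrt{(\alpha/\tau)\,v\log n/n}
 & n^{-\tau/(2\tau+\beta-\alpha)}
\end{array}
\]
The middle column gives exact asymptotic standard deviations. Thus, in this
setting, the boundary $\gamma_1=\gamma_2$ met in \cite{WW} is the point where
the maximum likelihood estimator stops being optimal. For $\gamma_1>\gamma_2$,
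we also find the price of not knowing $\tau$, and we show that the first order
condition alone does not allow the Lynden-Bell rate to be improved. We are not
aware of earlier results of this kind for truncated data.

Several ingredients have precedents. Lai and Ying \cite{LY} removed small risk
sets from the product-limit estimator. Peng \cite{Peng} estimated a
heavy-tailed mean by replacing the empirical tail with a fitted Pareto tail.
The closest analogue is inverse probability weighting with small weights, where
slow rates, stable limits and trimming with bias correction are known
\cite{KT,MW}; see also \cite{EBO} for minimax extrapolation in that setting.
There, the units with a missing outcome are still recorded, whereas here even
their number is unknown. Our extrapolation is a minimum distance version of the
Aitken--Shanks transformation \cite{Sha}, and our classes extend those of Hall
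and Welsh \cite{HW}. For adaptation we use Lepski's method \cite{Lep}. A
$\log\log n$ price was found by Carpentier and Kim \cite{CK} for the tail index
of complete data.

Section 2 defines the estimators and states the results, and Section 3 applies
them to standard models. Section 4 concludes. The proofs are in Section 5, and
the appendix contains some classical facts and the extrapolation inequality on
which the construction relies.

\section{Framework and statement of the results}

\subsection{Notations and definition of the estimators}

Throughout, $X$ and $Y$ are independent and positive, $F$ and $G$ are
continuous, and $\Gb(x)>0$ for every $x$. We observe $n$ independent pairs
$(X_i^*,Y_i^*)$ with the law of $(X,Y)$ given $X\le Y$. Their marginal
distribution functions are $F^*$ and $G^*$. The function $G$ is fixed, and
$\bP_F$ is the law of the sample. With $p=\bP(X\le Y)$, we have
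\begin{equation}\label{defC}
C(x):=\bP(X_1^*\le x\le Y_1^*)=\frac{F(x)\Gb(x)}{p},
\qquad dF^*=\frac{\Gb\,dF}{p}=C\,\frac{dF}{F}.
\end{equation}
The unit of measurement is chosen so that $F(1)>0$, and $\|\cdot\|$ is the
supremum norm on $[1,\infty)$.

Let $R(x)=\sum_i\bI_{X_i^*\le x\le Y_i^*}$. For $x\le t$, the ratio
$F(x|t)=F(x)/F(t)$ is estimated by
\[
F_n(x|t)=\prod_{x<X_i^*\le t}\Big(1-\frac1{R(X_i^*)}\Big),
\]
and the Lynden-Bell estimator is $F_n(x)=F_n(x|\infty)$. The relative
fluctuations of $F_n(s|t)$ are measured by
\[
\sigma_F^2(s,t)=\frac1n\int_s^t\frac{dF}{FC},
\qquad\text{estimated by}\qquad
\sh^2(s,t)=\sum_{s<X_i^*\le t}\frac1{R(X_i^*)^2}.
\]

The data below a threshold $t$ describe $F/F(t)$. The missing factor $1/F(t)$
is the limit of this function at infinity, and we obtain it by extrapolation.
Fix an integer $m\ge1$ and a number $a>0$, and put
\[
\mathcal E_m=\Big\{x\mapsto b_0+\sum_{j=1}^m b_jx^{-\alpha_j}:\
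b_j\in\mathbb R,\ \alpha_j\ge a\Big\},\qquad
L=2m+1,\qquad \kappa=\Big(\frac{1+2^{-a}}{1-2^{-a}}\Big)^{2m}.
\]
For $t\ge2^L$, let $\widehat P_t\in\mathcal E_m$ minimize, up to $1/n$, the
criterion
\[
\sup_{2^{-L}t\le x\le t}|P(x)-F_n(x|t)| .
\]
For measurability, take the first such function in an enumeration of those with
rational $b_j$ and $\alpha_j-a$. With
$\widehat c_t=\max(1,\widehat P_t(\infty))$, define
\begin{equation}\label{defFh}
\Fh_{n,t}(x)=\frac{F_n(x|t)}{\widehat c_t}\quad(x\le t),
\qquad
\Fh_{n,t}(x)=\frac{\widehat P_t(x)}{\widehat c_t}\quad(x>t).
\end{equation}

We use two data-driven thresholds. The first one depends on a number $\tau>0$.
Let $R_j=R(2^j)$ and $D_j=\sum_i\bI_{2^{j-1}<X_i^*\le2^j\le Y_i^*}$. Let
$\widehat t_n=2^j$, where $j\ge L$ is the largest integer such that
\begin{equation}\label{rule}
2^{j\tau}\sqrt{D_j+1}\le R_j
\end{equation}
($j=L$ if there is none). Our main estimator is
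$\Fh_n=\Fh_{n,\widehat t_n}$.

The second threshold does not depend on $\tau$. Put $\ell_n=\log\log n$ for
$n\ge16$. Let $\widehat k$ be the largest integer $k$ such that at least
$\log n$ of the $X_i^*$ exceed $2^k$. Let $\widehat\jmath$ be the smallest
integer $j\in[L,\widehat k]$ such that
\begin{equation}\label{lepski}
\|\Fh_{n,2^j}-\Fh_{n,2^k}\|\le130\,\kappa\sqrt{\ell_n}\;\sh(1,2^k)
\qquad\text{for all integers }k\in[j,\widehat k].
\end{equation}
The adaptive estimator is $\Ft_n=\Fh_{n,2^{\widehat\jmath}}$, with $\Ft_n=F_n$
if $\widehat k<L$.

\subsection{Assumptions and results}

The results are local around a continuous distribution function $F_0$. The
first order condition is
\begin{equation}\label{first}
F_0(1)>0\qquad\text{and}\qquad \Fb_0(x)\sim c_1x^{-\alpha}\quad(x\to\infty),
\qquad c_1>0,\quad\alpha=1/\gamma_1>0 .
\end{equation}
Let $\mathcal F(m,a,\tau,A)$ be the set of continuous distribution functions
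$F$ on $(0,\infty)$ for which some $P\in\mathcal E_m$ satisfies
$|F(x)-P(x)|\le Ax^{-\tau}$ for all $x\ge1$. The higher order condition is
\begin{equation}\label{second}
F_0\in\mathcal F(m,a,\tau,A_0)\qquad\text{with }\tau>\alpha
\text{ and }A_0<\infty .
\end{equation}
The second order condition of \cite{WW} with $\rho_1<0$ implies
\eqref{second} for $m=1$, $a\le\alpha$ and every
$\tau\in(\alpha,\alpha-\rho_1)$. We impose no separation between the exponents.

Fix $A>A_0$. For $0<\delta\le1/2$, we work on the neighbourhoods
\[
\cV_\tau(\delta)=\big\{F\in\mathcal F(m,a,\tau,A):\ F\ll F_0,\
|dF/dF_0-1|\le\delta\big\}.
\]
A statement holds \emph{uniformly} if it holds under $\bP_F$ along every
sequence $F=F^{(n)}\in\cV_\tau(1/2)$.

The function $\psi(t)=t^{2\tau-\alpha}/\Gb(t)$ increases continuously from $0$
to $\infty$. Define $t_n$, $V$ and $\varepsilon_n$ by
\begin{equation}\label{defeps}
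\psi(t_n)=n,\qquad V(t)=\int_1^t\frac{dF_0}{\Gb},\qquad
\varepsilon_n=t_n^{-\tau}+\sqrt{V(t_n)/n}.
\end{equation}
The first equation is the balance between bias and variance used in \cite{WW},
for a relative remainder of order $t^{\alpha-\tau}$. Finally, if $F$ were known
on $[t,\infty)$, one would use
\[
F^o_{n,t}(x)=F(t)F_n(x|t)\quad(x\le t),\qquad F^o_{n,t}(x)=F(x)\quad(x>t).
\]
The first two theorems make no assumption on the decay of $\Gb$.

\begin{theo}\label{thup}
Under \eqref{first} and \eqref{second}, the following statements hold
uniformly.
\begin{itemize}
\item[(a)] $\|\Fh_n-F^o_{n,t_n}\|=\OP(t_n^{-\tau})$ and
$\|\Fh_n-F\|=\OP(\varepsilon_n)$.
\item[(b)] If $V$ is slowly varying (in particular, if it is bounded), then for
each $x\ge1$,
\[
\frac{\Fh_n(x)-F(x)}{F(x)\,\sigma_F(x,t_n)}\cvl\cN(0,1)
\qquad\text{and}\qquad
\frac{\sh(x,\widehat t_n)}{\sigma_F(x,t_n)}=1+\oP(1).
\]
\end{itemize}
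\end{theo}

Part (b) provides confidence intervals. In the lower bounds, $T_n$ ranges over
all estimators, including those which use $F_0$ and $G$.

\begin{theo}\label{thlow}
Assume \eqref{first} and \eqref{second}, and let $x\ge1$ and
$0<\delta\le1/2$.
\begin{itemize}
\item[(a)] There is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{F\in\cV_\tau(\delta)}
\bP_F\big(|T_n-F(x)|\ge c\,\varepsilon_n\big)\ge\tfrac14 .
\]
\item[(b)] Suppose that $V$ is slowly varying and unbounded. Let $w\ge0$ be
bounded, continuous and nondecreasing on $[0,\infty)$, let $N$ be standard
normal, and put
\[
\mathcal R_n(T_n,\delta)=\sup_{F\in\cV_\tau(\delta)}
\bE_F\,w\Big(\frac{|T_n-F(x)|}{F_0(x)\,\sigma_{F_0}(x,t_n)}\Big).
\]
Then
\[
\liminf_{n\to\infty}\ \inf_{T_n}\mathcal R_n(T_n,\delta)\ \ge\ \bE\,w(|N|)
\ =\ \lim_{\delta'\downarrow0}\ \limsup_{n\to\infty}
\mathcal R_n(\Fh_n(x),\delta').
\]
\end{itemize}
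\end{theo}

The remaining results concern heavy-tailed truncation, in the form
\begin{equation}\label{condG}
\Gb(x)\sim c_2x^{-\beta}\quad(x\to\infty),\qquad c_2>0,\quad
\beta=1/\gamma_2>0 .
\end{equation}
Let $v=p_0c_1/(2c_2)$, where $p_0$ is the value of $p$ under $F_0$. The next
proposition serves as a benchmark. It is of a familiar type (compare
\cite[Theorem 1]{MW}).

\begin{prop}\label{propLB}
Assume \eqref{first} and \eqref{condG}, and let $F=F_0$ and $x\ge1$. If
$\gamma_1=\gamma_2$, then
\[
\sqrt{n/\log n}\,\big(F_n(x)-F(x)\big)\cvl\cN\big(0,\,vF(x)^2\big).
\]
If $\gamma_1>\gamma_2$, then $n^{\alpha/(\alpha+\beta)}(F_n(x)-F(x))$ converges
in distribution to a nondegenerate stable law of index $1+\gamma_2/\gamma_1$.
\end{prop}

\begin{cor}\label{cor}
Assume \eqref{first}, \eqref{second} and \eqref{condG}, and let $F=F_0$ and
$x\ge1$.
\begin{itemize}
\item[(a)] If $\gamma_1<\gamma_2$, then $\sqrt n(\Fh_n(x)-F(x))$ and
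$\sqrt n(F_n(x)-F(x))$ have the same normal limit.
\item[(b)] If $\gamma_1=\gamma_2$, then
\[
\sqrt{n/\log n}\,\big(\Fh_n(x)-F(x)\big)\cvl
\cN\Big(0,\,\frac\alpha\tau\,vF(x)^2\Big).
\]
This variance is optimal in the sense of Theorem \ref{thlow}(b), so that $F_n$
has asymptotic efficiency $\alpha/\tau$.
\item[(c)] If $\gamma_1>\gamma_2$, then
$\varepsilon_n\asymp n^{-\tau/(2\tau+\beta-\alpha)}$, and
$\tau/(2\tau+\beta-\alpha)>\alpha/(\alpha+\beta)$.
\end{itemize}
\end{cor}

We turn to the case where $\tau$ is unknown. Put
$r_n(\tau)=(\ell_n/n)^{\tau/(2\tau+\beta-\alpha)}$.

\begin{theo}\label{thad}
Assume \eqref{first}, \eqref{second} and \eqref{condG}.
\begin{itemize}
\item[(a)] Let $\gamma_1>\gamma_2$, $\alpha<\tau_0<\tau$, $x\ge1$ and
$0<\delta\le1/2$. There are constants $0<c<c'<\infty$ such that
\begin{align*}
\lim_{n\to\infty}\ \sup_{\tau_0\le\tau'\le\tau}\ \sup_{F\in\cV_{\tau'}(\delta)}
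\bP_F\big(\|\Ft_n-F\|\ge c'r_n(\tau')\big)&=0,\\
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\tau_0\le\tau'\le\tau}\
\sup_{F\in\cV_{\tau'}(\delta)}
\bP_F\big(|T_n-F(x)|\ge c\,r_n(\tau')\big)&\ge\tfrac12 .
\end{align*}
\item[(b)] Let $\Ft_n$ be computed with $(\lceil\ell_n\rceil,1/\ell_n)$ in place
of $(m,a)$, so that it uses none of $m,a,\tau,A$. Then, for all values of
$\gamma_1$ and $\gamma_2$ and every $\eta>0$, we have
$\|\Ft_n-F\|=\OP(n^{\eta}\varepsilon_n)$ uniformly.
\end{itemize}
\end{theo}

Lastly, an assumption beyond the first order is needed to improve on $F_n$,
even if no uniformity is required.

\begin{prop}\label{propno}
Assume \eqref{condG}, and let $0<\alpha<\beta$ and $x\ge1$. No sequence of
estimators satisfies $T_n-F(x)=\oP(n^{-\alpha/(\alpha+\beta)})$ for each fixed
continuous $F$ such that $F(1)>0$ and $y^\alpha\Fb(y)$ has a finite positive
limit as $y\to\infty$.
\end{prop}

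\begin{rmk}\rm
For fixed $F$, the bounds in probability extend from $[1,\infty)$ to
$(0,\infty)$. Indeed, $\Fh_{n,t}(x)=\Fh_{n,t}(1)F_n(x|1)$ for $x\le1$. The
pairs with $X_i^*\le1$ form a truncated sample from $F(\cdot|1)$ and $G$, for
which \eqref{woo} holds and whose Lynden-Bell estimator is $F_n(\cdot|1)$. By
\cite{SW}, its uniform error is $\OP(n^{-1/2})$.
\end{rmk}

\begin{rmk}\rm
The improvement carries over to the probability $p$, which determines the
expected number of unrecorded pairs. Following \cite{HY}, put
$\widehat p_n=\Fh_n(1)\Gb_n(1)\,n/R(1)$, where $G_n$ is the Lynden-Bell
estimator of $G$. If $F$ is fixed and $\int dG/F<\infty$, then
$\Gb_n(1)=\Gb(1)+\OP(n^{-1/2})$ by \cite[Corollary 1.1]{SW}. Hence
$\widehat p_n/p=\Fh_n(1)/F(1)+\OP(n^{-1/2})$ by \eqref{defC}.
\end{rmk}

\section{Behaviour on standard models}

The comparisons in this section are asymptotic consequences of Section 2. We do
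not report simulations. We start with the two families considered in \cite{WW}.
\begin{itemize}
\item Burr$(b,\theta,\lambda)$ has the tail $(b/(b+x^\theta))^\lambda$. It
satisfies \eqref{second} for every $m$, with $\alpha=\lambda\theta$ and
$\tau=\alpha+m\theta$.
\item Fr\'echet$(\gamma)$ has the tail $1-\exp(-x^{-1/\gamma})$. It satisfies
\eqref{second} for every $m$, with $\alpha=1/\gamma$ and $\tau=(m+1)\alpha$.
\end{itemize}
In both cases any $a\le\alpha$ is admissible. Exchanging $F$ and $G$ in two of
the designs of \cite{WW} gives the following rates.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{ll|cccc}
F & G & F_n & \Fh_n,\ m=1 & \Fh_n,\ m=2 & \Fh_n,\ m=3\\ \hline
\text{Burr}(10,2,1) & \text{Burr}(10,4,1)
 & n^{-1/3} & n^{-2/5} & n^{-3/7} & n^{-4/9}\\
\text{Fr\'echet}(2) & \text{Fr\'echet}(1/4)
 & n^{-1/9} & n^{-2/11} & n^{-3/13} & n^{-4/15}
\end{array}
\]
Since $\tau$ can be taken arbitrarily large, the single estimator of Theorem
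\ref{thad}(b) has error $\OP(n^{-1/2+\eta})$ for every $\eta>0$, every Burr or
Fr\'echet $F$, and every $G$ satisfying \eqref{condG}.

Next, let a lifetime $T$ be observed only if it exceeds an independent entry
time $E$. Suppose that both have densities which are continuous and positive at
$0$, and that the distribution function of $T$ is $m+1$ times continuously
differentiable on some interval $[0,\eta]$. Then $X=1/T$ and $Y=1/E$ satisfy
our assumptions with $a=\alpha=\beta=1$ and $\tau=m+1$. By Corollary
\ref{cor}(b), the asymptotic variance of the usual product-limit estimator of
the survival function is $m+1$ times that of $\Fh_n$. When $T$ and $E$ are
exponential, as in the simulations of \cite{SW}, this holds for every $m$.

Light-tailed truncation is covered by Theorems \ref{thup} and \ref{thlow} too.
For $\Gb(x)=e^{-x}$ we have $t_n\sim\log n$. Splitting the integral $V(t_n)$ at
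$t_n/2$ gives $\varepsilon_n\asymp(\log n)^{-\tau}$.

\section{Conclusion}

Under strong truncation, higher order tail conditions determine how accurately
the central part of a distribution can be estimated. For tails with a finite
power expansion, we obtained the local minimax rate for every continuous
truncating law with unbounded support, and the exact constant when Woodroofe's
integral diverges in a slowly varying way. Both are attained by discarding the
top of the product-limit estimator and extrapolating what remains.

Two questions are left open. For $\gamma_1>\gamma_2$, we have the optimal rate
but neither the exact constant nor a limit law for $\Fh_n$. Also, $\kappa$ and
the constant in \eqref{lepski} were chosen to keep the proofs simple, and we do
not know at which sample sizes the gains become visible.

\section{Proofs of the results}

The letters $K$ and $c$ denote positive constants which may change from line to
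line, and which depend neither on $n$ nor on $F$. We write $\sigma$ for
$\sigma_F$. If $|dF/dF_0-1|\le1/2$, then by \eqref{defC} and \eqref{first},
\begin{equation}\label{orders}
C(y)\asymp\Gb(y),\qquad \Fb(y)\asymp y^{-\alpha},\qquad
n\sigma^2(s,t)\asymp V(t)-V(s)
\end{equation}
for $y\ge1$ and $1\le s\le t$. Moreover $F(2y)-F(y)\asymp y^{-\alpha}$ for
large $y$. All these relations are uniform in $F$.

\subsection{Proof of Theorem \ref{thup}}

We use three lemmas, which are proved in Sections \ref{secdet} to
\ref{secthr}. The first one is deterministic.

\begin{lem}\label{lemdet}
Let $F\in\mathcal F(m,a,\tau,A)$, $t\ge2^L$ and $F(t)\ge1/2$. Put
\[
d_t=\sup_{2^{-L}t\le x\le t}|F_n(x|t)-F(x|t)|,\qquad
B_t=A(2^{-L}t)^{-\tau}.
\]
Then $\|\Fh_{n,t}-F^o_{n,t}\|\le10\kappa\,(d_t+B_t+1/n)$.
\end{lem}

\begin{lem}\label{lemmart}
Let $F$ and $1\le s\le t$ depend on $n$, with $F(1)$ bounded away from $0$ and
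$n\Gb(t)\to\infty$.
\begin{itemize}
\item[(a)] $\sup_{1\le y\le t}|R(y)/(nC(y))-1|=\oP(1)$.
\item[(b)] $\sup_{s\le x\le t}|F_n(x|t)/F(x|t)-1|=\OP(\sigma(s,t))$ and
$\sh(s,t)=\OP(\sigma(s,t))$.
\item[(c)] If moreover $n\Gb(t)\sigma(s,t)\to\infty$, then
$\sh(s,t)/\sigma(s,t)=1+\oP(1)$ and
\[
\frac1{\sigma(s,t)}\Big(\frac{F_n(s|t)}{F(s|t)}-1\Big)\cvl\cN(0,1).
\]
\end{itemize}
\end{lem}

\begin{lem}\label{lemthr}
Assume \eqref{first} and \eqref{second}, and define $t_{Bn}$ by
$\psi(t_{Bn})=Bn$. Then, uniformly,
\[
\lim_{B\to\infty}\liminf_{n\to\infty}
\bP_F\big(t_n/B\le\widehat t_n\le t_{Bn}\big)=1 .
\]
\end{lem}

Fix $B\ge1$, and put $t^-=2^{-L}t_n/B$ and $t^+=t_{Bn}\ge t_n$. We have
$n\Gb(t^+)=(t^+)^{2\tau-\alpha}/B\to\infty$, and by \eqref{orders},
\[
\sigma^2(t^-,t^+)\le\frac{K(t^-)^{-\alpha}}{n\Gb(t^+)}=O(t_n^{-2\tau}).
\]
We apply Lemma \ref{lemmart}(b) on $[t^-,t^+]$. Since
$F_n(x|t^+)=F_n(x|t)F_n(t|t^+)$, and likewise for $F$, we obtain
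\begin{equation}\label{window}
\sup_{t^-\le x\le t\le t^+}\Big|\frac{F_n(x|t)}{F(x|t)}-1\Big|
=\OP(t_n^{-\tau}),\qquad \sh(t^-,t^+)=\OP(t_n^{-\tau}).
\end{equation}
Also $1/n\le t_n^{\alpha-2\tau}=o(t_n^{-\tau})$. By Lemma \ref{lemdet}, the
supremum of $\|\Fh_{n,t}-F^o_{n,t}\|$ over $t\in[t_n/B,t^+]$ is therefore
$\OP(t_n^{-\tau})$. Next, for $s\le t$ and $x\le t$,
\[
F^o_{n,t}(x)=F^o_{n,s}(x)\,\frac{F_n(x\vee s|t)}{F(x\vee s|t)},
\qquad 0\le F^o_{n,s}\le1 .
\]
So \eqref{window} gives the same bound for $\|F^o_{n,t}-F^o_{n,t_n}\|$. Lemma
\ref{lemthr} allows us to take $t=\widehat t_n$, which proves the first
assertion of (a). The second follows because
$\|F^o_{n,t_n}-F\|=\OP(\sigma(1,t_n))$ by Lemma \ref{lemmart}(b).

Suppose now that $V$ is slowly varying. Then
\begin{equation}\label{negl}
nt_n^{-2\tau}=\frac{t_n^{-\alpha}}{\Gb(t_n)}
\le K\big(V(2t_n)-V(t_n)\big)=o(V(t_n)).
\end{equation}
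For fixed $x$ and large $n$ we have $n\sigma^2(x,t_n)\asymp V(t_n)$, whence
$t_n^{-\tau}=o(\sigma(x,t_n))$. In particular
$n\Gb(t_n)\sigma(x,t_n)\ge t_n^{\tau-\alpha}$ for large $n$, so Lemma
\ref{lemmart}(c) applies to $F^o_{n,t_n}(x)$ and $\sh(x,t_n)$. By (a),
\eqref{window} and Lemma \ref{lemthr}, these differ from $\Fh_n(x)$ and
$\sh(x,\widehat t_n)$ by $\OP(t_n^{-\tau})$. This proves (b).

\subsection{Proof of Theorem \ref{thlow}}

Let $h$ be bounded and measurable, with $h\ge-1/2$ and $h=0$ on $(0,x]$. Put
\[
\mu_h=\int h\,dF_0,\qquad \nu_h=\int h\,dF_0^*,\qquad
dF_h=\frac{1+h}{1+\mu_h}\,dF_0 .
\]
An observed pair has law $p^{-1}\bI_{y\le z}\,dF(y)\,dG(z)$. Therefore
\begin{equation}\label{lr}
F_h(x)=\frac{F_0(x)}{1+\mu_h},\qquad
Z_h:=\frac{d\bP_{F_h}}{d\bP_{F_0}}
=\prod_{i=1}^n\Big(1+\frac{h(X_i^*)-\nu_h}{1+\nu_h}\Big).
\end{equation}
In particular,
\begin{equation}\label{chi}
\bE_{F_0}Z_h^2\le\exp\Big(n\int h^2dF_0^*\Big)\qquad\text{if }h\ge0 .
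\end{equation}

\begin{lem}\label{lempert}
Assume \eqref{first} and \eqref{second}, and let $\alpha<\tau_0\le\tau$. There
are $\theta_0>0$ and $s_0$ with the following property. If
$\tau'\in[\tau_0,\tau]$, $s\ge s_0$, $h=0$ outside $(x,2s]$ and
$\sup|h|\le\theta_0s^{\alpha-\tau'}$, then $F_h\in\cV_{\tau'}(\delta)$.
\end{lem}

This lemma is proved in Section \ref{secpert}. We use two perturbations. The
first is $g_{s,\tau'}=s^{\alpha-\tau'}\bI_{(s,2s]}$. For large $s$,
\begin{equation}\label{bump}
\mu_{g_{s,\tau'}}\asymp s^{-\tau'},\qquad
n\int g_{s,\tau'}^2\,dF_0^*\le Kn\,s^{\alpha-2\tau'}\Gb(s).
\end{equation}
For $(s,\tau')=(t_n,\tau)$, the last bound equals $K$. For the second
perturbation, write $\sigma_n=\sigma_{F_0}(x,t_n)$, let $C_0$ be the function
$C$ under $F_0$, and put $h_n=\bI_{(x,t_n]}/(n\sigma_nF_0C_0)$. By \eqref{defC}
and \eqref{defeps},
\begin{equation}\label{lf}
\mu_{h_n}=\sigma_n,\qquad
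\sup h_n\le K\,\frac{t_n^{-\tau}}{\sigma_n}\,t_n^{\alpha-\tau},\qquad
n\int h_n^2\,dF_0^*=\frac1{n\sigma_n^2}\int_x^{t_n}\frac{dF_0}{F_0^3C_0}\le K .
\end{equation}

To prove (a), take $h=\theta g_{t_n,\tau}$ if $\sigma_n<t_n^{-\tau}$, and
$h=\theta h_n$ otherwise. Choose the constant $\theta>0$ so small that, for
large $n$, Lemma \ref{lempert} gives $F_h\in\cV_\tau(\delta)$ and \eqref{chi}
gives $\bE_{F_0}Z_h^2\le2$. The total variation distance between $\bP_{F_0}$
and $\bP_{F_h}$ is then at most $1/2$. Since $n\sigma_n^2\asymp V(t_n)$, we have
$\mu_h\asymp\varepsilon_n$, and \eqref{lr} yields
$F_0(x)-F_h(x)\ge2c\,\varepsilon_n$ for some $c>0$. The two events
$\{|T_n-F(x)|<c\,\varepsilon_n\}$, for $F=F_0$ and $F=F_h$, are disjoint. Hence
the two error probabilities add up to at least $1/2$, which proves (a).

Under the assumptions of (b), we have $t_n^{-\tau}=o(\sigma_n)$ by
\eqref{negl}. By \eqref{lf} and Lemma \ref{lempert},
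$F_{uh_n}\in\cV_\tau(\delta)$ for each fixed real $u$ and all large $n$. Since
$n\sigma_n^2\to\infty$ and $F_0(y)\to1$ as $y\to\infty$,
\[
n\int h_n^2\,dF_0^*\to1,\qquad
\sqrt n\,\nu_{h_n}=\frac1{\sqrt n\,\sigma_n}\int_x^{t_n}\frac{dF_0}{F_0^2}\to0,
\qquad \sup h_n\to0 .
\]
Under $\bP_{F_0}$, the sum $\Delta_n=\sum_i(h_n(X_i^*)-\nu_{h_n})$ is thus
asymptotically standard normal by Lindeberg's theorem. The sum of the squares
of its terms tends to $1$ in probability, by Chebyshev's inequality. Expanding
\eqref{lr}, we get
\[
\log Z_{uh_n}=u\Delta_n-\frac{u^2}2+\oP(1),\qquad
\frac{F_{uh_n}(x)-F_0(x)}{F_0(x)\sigma_n}\to-u .
\]
The lower bound now follows from Lemma \ref{lemknown}(e). The equality in (b)
follows from Theorem \ref{thup}(b), because
$F(x)\sigma_F(x,t_n)/(F_0(x)\sigma_n)$ is within $K\delta'$ of $1$ on
$\cV_\tau(\delta')$.

\subsection{Proofs of Proposition \ref{propLB} and Corollary \ref{cor}}

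Here $F=F_0$ and $\Gb\sim c_2(\Fb/c_1)^{\beta/\alpha}$. Integration with
respect to the continuous function $F$ shows that
$t^{\alpha+\beta}\,\overline{F^*}(t)$ has a finite positive limit. It also
shows that $V$ is bounded if $\beta<\alpha$, and that, as $t\to\infty$,
\begin{equation}\label{sig}
n\sigma^2(x,t)\sim2v\alpha\log t\quad\text{if }\beta=\alpha,\qquad\quad
n\sigma^2(x,t)\asymp t^{\beta-\alpha}\quad\text{if }\beta>\alpha .
\end{equation}

Let $\beta\ge\alpha$, and put $\omega_n=n^{-\alpha/(\alpha+\beta)}$ and
$t=Bn^{1/(\alpha+\beta)}$ for a constant $B$. Then $n\Gb(t)\to\infty$. The
event $E_B$ that no $X_i^*$ exceeds $t$ has probability at least
$1-KB^{-\alpha-\beta}$, and $F_n(x)=F_n(x|t)$ on $E_B$.

If $\beta=\alpha$, then $n\Gb(t)\asymp\sqrt n$,
$\sigma^2(x,t)\sim v\log n/n$ and $F(x|t)=F(x)+O(n^{-1/2})$. Lemma
\ref{lemmart}(c) gives the stated limit with $F_n(x|t)$ in place of $F_n(x)$,
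and we let $B\to\infty$.

If $\beta>\alpha$, let $\xi_i=\bI_{X_i^*>x}/C(X_i^*)$. These variables have mean
$-\log F(x)$, and $y^{1+\alpha/\beta}\,\bP(\xi_1>y)$ has a finite positive
limit. By Lemma \ref{lemknown}(d), $(n^{-1}\sum_i\xi_i+\log F(x))/\omega_n$ has
a nondegenerate stable limit of index $1+\alpha/\beta$. By the delta method, it
remains to show that
\begin{equation}\label{linear}
\log F_n(x)+\frac1n\sum_i\xi_i=\oP(\omega_n).
\end{equation}
By Lemma \ref{lemmart}(a), we may suppose that $R\ge nC/2\ge2$ on $[1,t]$.
Recall that $0\le-\log(1-u)-u\le u^2$ for $0\le u\le1/2$. On $E_B$, the
absolute value of the left side of \eqref{linear} is then at most
\[
\sh^2(x,t)+2\sum_{x<X_i^*\le t}\frac{|R(X_i^*)-nC(X_i^*)|}{(nC(X_i^*))^2}.
\]
By \eqref{sig}, $\sigma(x,t)=O(\omega_n)$, so the first term is
$\OP(\omega_n^2)$. Given $X_i^*=y$, the variable $R(y)-1$ is binomial with
parameters $n-1$ and $C(y)$. The conditional mean of $|R(y)-nC(y)|$ is thus at
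most $2\sqrt{nC(y)}$. For every fixed $z>x$, the expectation of the sum is
therefore at most
\[
2\int_x^t\frac1{\sqrt{nC}}\,\frac{dF}F
\ \le\ O(n^{-1/2})+2\sigma(x,t)\sqrt{-\log F(z)},
\]
where we used the Cauchy--Schwarz inequality on $(z,t]$. Since
$n^{-1/2}=o(\omega_n)$ and $z$ is arbitrary, this expectation is
$o(\omega_n)$. Letting $B\to\infty$ proves \eqref{linear} and the proposition.

For the corollary, note that $t_n\asymp n^{1/(2\tau+\beta-\alpha)}$. Parts (b)
and (c) follow from \eqref{sig} and Theorems \ref{thup} and \ref{thlow}. In case
(a), Theorem \ref{thup}(b) gives the asymptotic variance
$F(x)^2\int_x^\infty dF/(FC)$, which is that of $F_n(x)$ under \eqref{woo}
\cite{WJT,KG}.

\subsection{Proof of Lemma \ref{lemdet}}\label{secdet}

Let $P\in\mathcal E_m$ be as in the definition of $\mathcal F(m,a,\tau,A)$, and
put $P_t=P/F(t)$. Then $P_t(\infty)=1/F(t)\ge1$, and $|P_t-F/F(t)|\le2B_t$ on
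$[2^{-L}t,\infty)$. On $[2^{-L}t,t]$, the function $P_t$ is within $d_t+2B_t$ of
$F_n(\cdot|t)$. By the definition of $\widehat P_t$, we have
$|\widehat P_t-P_t|\le2d_t+4B_t+1/n$ on this interval.

The difference $\widehat P_t-P_t$ belongs to $\mathcal E_{2m}$. Lemma
\ref{lemext} of the appendix gives
\[
\sup_{x\ge2^{-L}t}|\widehat P_t(x)-P_t(x)|\le e:=\kappa\,(2d_t+4B_t+1/n).
\]
Letting $x\to\infty$, we get $|\widehat c_t-1/F(t)|\le e$. Both numbers are at
least $1$, so $|1/\widehat c_t-F(t)|\le e$. This bounds
$|\Fh_{n,t}(x)-F^o_{n,t}(x)|$ for $x\le t$. For $x>t$,
\[
\Big|\frac{\widehat P_t(x)}{\widehat c_t}-F(x)\Big|
\le\Big|\widehat P_t(x)-\frac{F(x)}{F(t)}\Big|
+\Big|\frac1{F(t)}-\widehat c_t\Big|\le2e+2B_t ,
\]
and the lemma follows.

\subsection{Proof of Lemma \ref{lemmart}}\label{secmart}

We have $R(y)=\#\{i:Y_i^*\ge y\}-\#\{i:X_i^*>y\}$ and
$C=\overline{G^*}-\overline{F^*}$. For $1\le y\le t$, the three numbers
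$\overline{F^*}(y)$, $\overline{G^*}(y)$ and $g=C(t)/2$ are at most
$\Gb(y)/p\le C(y)/F(1)$. Since $ng\to\infty$, part (a) follows from Lemma
\ref{lemknown}(a), applied to both marginal samples.

For the other parts we use the martingale structure described in \cite{KG}.
Given the $Y_i^*$, the $X_i^*$ are independent with distribution functions
$F(\cdot|Y_i^*)$. When the axis is run through from right to left, the point
process of the $X_i^*$ therefore has the intensity measure $R\,dF/F$. The
process $I=\bI_{R\ge nC/2}$ is predictable in this direction. Hence, up to the
choice of the one-sided continuous version,
\[
M_t(x)=\sum_{x<X_i^*\le t}\frac{I(X_i^*)}{R(X_i^*)}-\int_x^tI\,\frac{dF}F
\]
is a martingale as $x$ decreases from $t$ to $1$. Its predictable variation and
its jumps satisfy
\begin{equation}\label{bracket}
\langle M_t\rangle(x)=\int_x^t\frac IR\,\frac{dF}F\le2\sigma^2(x,t),\qquad
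|\Delta M_t|\le b(t):=\frac2{n\inf_{[1,t]}C}\le\frac K{n\Gb(t)} .
\end{equation}
By \eqref{defC}, the sum $S(s,t)=\sum_{s<X_i^*\le t}(nC(X_i^*))^{-2}$ of
independent terms satisfies
\begin{equation}\label{moments}
\bE\,S(s,t)=\sigma^2(s,t),\qquad
\operatorname{Var}S(s,t)\le b(t)^2\sigma^2(s,t).
\end{equation}
By (a), with probability tending to $1$ we have $I=1$ and $R\ge2$ on $[1,t]$.
On this event, for $1\le x\le t$,
\begin{equation}\label{loglin}
\Big|\log\frac{F_n(x|t)}{F(x|t)}+M_t(x)\Big|\le\sh^2(x,t)\le4S(x,t).
\end{equation}
Also $\sigma^2(1,t)\le K/(n\Gb(t))\to0$. Part (b) follows from
\eqref{bracket}--\eqref{loglin} and the inequalities of Doob and Markov.

Under the assumption of (c), $b(t)=o(\sigma(s,t))$. By (a),
$\langle M_t\rangle(s)/\sigma^2(s,t)\to1$ in probability. Lemma
\ref{lemknown}(b) gives $M_t(s)/\sigma(s,t)\cvl\cN(0,1)$, and \eqref{loglin}
yields the stated limit. Finally, $S(s,t)/\sigma^2(s,t)\to1$ in probability by
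\eqref{moments}, and $\sh^2(s,t)=(1+\oP(1))S(s,t)$ by (a).

\subsection{Proof of Lemma \ref{lemthr}}\label{secthr}

Since $2\tau-\alpha>\tau$ and $\Gb$ is nonincreasing,
\begin{equation}\label{psi}
\psi(s)\le(s/t)^{\tau}\psi(t)\qquad(0<s\le t).
\end{equation}
Given $R_j$, the variable $D_j$ is binomial with parameters $R_j$ and
$q_j=1-F(2^{j-1})/F(2^j)$. For large $j$ we have $q_j\asymp2^{-j\alpha}$ and
$\bE R_j\asymp n\Gb(2^j)$. The binomial inequality
$\bE[(D_j+1)^{-1}|R_j]\le1/((R_j+1)q_j)$ and Markov's inequality show that
\eqref{rule} has probability at most
\[
2^{-2j\tau}\,\bE\frac{R_j^2}{D_j+1}\le2^{-2j\tau}\,\frac{\bE R_j}{q_j}
\le\frac{Kn}{\psi(2^j)} .
\]
We sum over all $j$ with $2^j>t_{Bn}$ and use \eqref{psi}. This gives
$\bP_F(\widehat t_n>t_{Bn})\le K/B$ for large $n$.

Now let $B\ge2$ and choose $j$ with $t_n/B\le2^j<2t_n/B$. Then
\[
\bE D_j\ge c\,n\Gb(t_n)t_n^{-\alpha}=c\,t_n^{2(\tau-\alpha)}\to\infty .
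\]
The binomial variables $D_j$ and $R_j$ are thus equivalent in probability to
their means, and
\[
2^{2j\tau}\frac{D_j+1}{R_j^2}=(1+\oP(1))\,\frac{2^{2j\tau}q_j}{\bE R_j},
\qquad
\frac{2^{2j\tau}q_j}{\bE R_j}\le\frac{K\psi(2^j)}n\le K(2/B)^\tau .
\]
For $B$ large, this $j$ satisfies \eqref{rule} with probability tending to $1$,
and then $\widehat t_n\ge t_n/B$.

\subsection{Proof of Lemma \ref{lempert}}\label{secpert}

As $s\to\infty$, $\sup|h|$ and $\mu_h$ tend to $0$, uniformly in $h$ and
$\tau'$. So $|dF_h/dF_0-1|\le\delta$ for large $s$. The integral
$\int_y^\infty h\,dF_0$ vanishes for $y\ge2s$, and for $1\le y\le2s$,
\[
y^{\tau'}\Big|\int_y^\infty h\,dF_0\Big|\le K\theta_0(y/s)^{\tau'-\alpha}
\le K\theta_0\,2^{\tau-\alpha}\le\frac{A-A_0}2
\]
if $\theta_0$ is small. Let $P_0$ be the approximation of $F_0$ given by
\eqref{second}, and put $P_h=1-(1-P_0)/(1+\mu_h)\in\mathcal E_m$. Since
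$(1+\mu_h)\Fb_h(y)=\Fb_0(y)+\int_y^\infty h\,dF_0$, we get for $y\ge1$ and large
$s$
\[
|F_h(y)-P_h(y)|\le\frac{A+A_0}{2(1+\mu_h)}\,y^{-\tau'}\le Ay^{-\tau'} .
\]

\subsection{Proof of Theorem \ref{thad}}

\emph{Upper bounds.} Let $\tau'\in[\tau_0,\tau]$ and $F\in\cV_{\tau'}(1/2)$
depend on $n$, with $\tau'=\tau$ in case (b). In this proof, $\kappa$ and $L$
are those used by the estimator, and the other constants do not depend on them.
In case (b), the class $\mathcal F(\lceil\ell_n\rceil,1/\ell_n,\tau,A)$ contains
$\mathcal F(m,a,\tau,A)$ for large $n$, and $\log\kappa=O(\ell_n\log\ell_n)$.
Hence in both cases Lemma \ref{lemdet} applies, and $\kappa\,2^L=n^{o(1)}$.

Let $k_n$ be the largest integer with
$n\overline{F^*}(2^{k_n})\ge\frac12\log n$. Since
$\overline{F^*}(y)\asymp y^{-\alpha-\beta}$, we have
$2^{k_n(\alpha+\beta)}\asymp n/\log n$. So $k_n=O(\log n)$ and
$n\Gb(2^{k_n})\ge n^c$. By Chebyshev's inequality,
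$\bP_F(\widehat k\le k_n)\to1$.

Write $s_k=\sigma(1,2^k)$ and $\widehat s_k=\sh(1,2^k)$. For $y$ larger than
some constant $2^{k_0}$, the interval $(y/2,y]$ alone gives
\begin{equation}\label{siglow}
n\sigma^2(1,y)\ge c\,y^{\beta-\alpha}.
\end{equation}
With the notation of Section \ref{secmart}, it follows that for
$k_0\le k\le k_n$,
\[
\frac{b(2^k)^2}{s_k^2}\le\frac{K2^{k(\alpha+\beta)}}n
\le\frac{K\,2^{-(k_n-k)(\alpha+\beta)}}{\log n}.
\]
The sum of these bounds tends to $0$. By \eqref{moments}, Chebyshev's
inequality and Lemma \ref{lemmart}(a) with $t=2^{k_n}$, we get
$\max_{k_0\le k\le k_n}|\widehat s_k/s_k-1|=\oP(1)$.

The same bounds give $b(2^k)\sqrt{\ell_n}=o(s_k)$ uniformly in $k$. By
\eqref{bracket} and Lemma \ref{lemknown}(c), for large $n$,
\[
\bP_F\Big(\sup_{1\le y\le2^k}|M_{2^k}(y)|\ge3\sqrt{\ell_n}\,s_k\Big)
\le2e^{-2\ell_n}=\frac2{(\log n)^2}.
\]
We take a union bound over $k$ and use \eqref{loglin}, together with
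$\sqrt{\ell_n}\,s_{k_n}\to0$. With probability tending to $1$,
\begin{equation}\label{good}
\sup_{1\le y\le2^k}|F_n(y|2^k)-F(y|2^k)|\le4\sqrt{\ell_n}\,s_k
\qquad\text{for all }k_0\le k\le k_n .
\end{equation}

Put $y_n(\tau')=(n/\ell_n)^{1/(2\tau'+\beta-\alpha)}$, abbreviated $y_n$, so
that $y_n^{-\tau'}=r_n(\tau')$. By \eqref{siglow},
$\sqrt{\ell_n}\,\sigma(1,y_n)\ge c\,y_n^{-\tau'}$. Let
$j=L+\lceil\log_2(By_n)\rceil$, where $B\ge1$ is a constant. If $B$ is large
enough, then for large $n$,
\[
A\,2^{(L-j)\tau'}\le\sqrt{\ell_n}\,s_j\qquad\text{and}\qquad 1/n\le s_j .
\]
Since $2\tau'+\beta-\alpha$ exceeds $\alpha+\beta$ by a fixed amount, we have
$n\overline{F^*}(2^j)\ge n^c$. Hence $j\le\widehat k$ with probability tending
to $1$. For $j\le k\le k_n$, Lemma \ref{lemdet} and \eqref{good} give
\[
\|\Fh_{n,2^k}-F\|\le(4+60\kappa)\sqrt{\ell_n}\,s_k
\le64\kappa\sqrt{\ell_n}\,s_k .
\]
The sequence $s_k$ is nondecreasing. With probability tending to $1$, the index
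$j$ therefore satisfies \eqref{lepski}, so that $\widehat\jmath\le j$ and
\[
\|\Ft_n-F\|\le130\kappa\sqrt{\ell_n}\,\widehat s_j+64\kappa\sqrt{\ell_n}\,s_j
\le200\kappa\sqrt{\ell_n}\,s_j .
\]
By \eqref{orders} and \eqref{siglow},
$\sigma^2(1,\lambda y_n)\le K\lambda^\beta\sigma^2(1,y_n)$ for all
$\lambda\ge1$. We conclude that, with probability tending to $1$,
\[
\|\Ft_n-F\|\le K\kappa\,2^{L\beta/2}\sqrt{\ell_n}\,\sigma(1,y_n).
\]
In case (a), $\kappa$ and $L$ are fixed, and the right side is of order
$r_n(\tau')$ by \eqref{orders} and \eqref{sig}. In case (b), $y_n\le t_n$ for
large $n$, so the right side is at most $n^{o(1)}\varepsilon_n$.

\medskip\noindent
\emph{Lower bound.} As $\tau'$ runs through $[\tau_0,\tau]$, the number
$y_n(\tau')$ passes through $J\ge c\log n$ distinct powers of $2$, say at
$\tau_1,\dots,\tau_J$. The functions $f_k=\theta g_{y_n(\tau_k),\tau_k}$ have
disjoint supports. By \eqref{bump} and \eqref{condG},
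$n\int f_k^2\,dF_0^*\le K\theta^2\ell_n$. Choose $\theta>0$ so small that, for
large $n$, Lemma \ref{lempert} gives $F_{f_k}\in\cV_{\tau_k}(\delta)$ and
\eqref{chi} gives $\bE_{F_0}Z_{f_k}^2\le\sqrt{\log n}$. For $i\ne k$,
\[
\bE_{F_0}Z_{f_i}Z_{f_k}
=\Big(1-\frac{\nu_{f_i}\nu_{f_k}}{(1+\nu_{f_i})(1+\nu_{f_k})}\Big)^n\le1 .
\]
The average $J^{-1}\sum_kZ_{f_k}$ thus has variance at most
$\sqrt{\log n}/J\to0$. Consequently, the total variation distance between
$J^{-1}\sum_k\bP_{F_{f_k}}$ and $\bP_{F_0}$ tends to $0$.

By \eqref{lr} and \eqref{bump}, there is $c>0$ such that
$F_0(x)-F_{f_k}(x)\ge2c\,r_n(\tau_k)$ for all $k$. Also
$r_n(\tau)\le r_n(\tau_k)$, because $\beta>\alpha$. On the event
$E=\{|T_n-F_0(x)|<c\,r_n(\tau)\}$, we therefore have
$|T_n-F_{f_k}(x)|\ge c\,r_n(\tau_k)$ for all $k$. Since
$\bP_{F_0}(E^c)+J^{-1}\sum_k\bP_{F_{f_k}}(E)\ge1-o(1)$, uniformly in $T_n$, the
lower bound follows.

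\subsection{Proof of Proposition \ref{propno}}

Suppose that such a sequence $T_n$ exists. Take any continuous $F_0$ satisfying
\eqref{first}, and put $z_n=n^{1/(\alpha+\beta)}$, $\omega_n=z_n^{-\alpha}$ and
\[
f_{k,n}=k^{-1}\,\bI_{(k^{-1/\alpha}z_n,\,2k^{-1/\alpha}z_n]} .
\]
For fixed $k$, as $n\to\infty$, we have
$\int f_{k,n}\,dF_0\sim c_1(1-2^{-\alpha})\omega_n$ and
$n\int f_{k,n}^2\,dF_0^*=O(1)$.

We construct $H_0=0$ and $H_k=H_{k-1}+f_{k,n_k}$ inductively, starting from
$n_0=1$. Given $H=H_{k-1}$, let $n$ be so large that the support of $f_{k,n}$
lies to the right of $x$ and of the support of $H$. Then
$1+H+f_{k,n}=(1+H)(1+f_{k,n})$. By \eqref{chi}, with $F_H$ in the role of
$F_0$, the likelihood ratio of $F_{H+f_{k,n}}$ to $F_H$ has a bounded second
moment. The relation $T_n-F_H(x)=\oP(\omega_n)$ holds under $F_H$ by
assumption. By the Cauchy--Schwarz inequality, it also holds under
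$F_{H+f_{k,n}}$.

On the other hand, $0\le H+f_{k,n}\le1$. So \eqref{lr} gives
$F_H(x)-F_{H+f_{k,n}}(x)\ge3c\,\omega_n$ for large $n$, with $c>0$ independent
of $k$. We can thus choose $n_k>n_{k-1}$ so large that
\[
\bP_{F_{H_k}}\big(|T_{n_k}-F_{H_k}(x)|\ge2c\,\omega_{n_k}\big)\ge\tfrac34,
\qquad \int f_{k,n_k}\,dF_0\le2^{-k}n_{k-1}^{-2}.
\]

Let $H_\infty=\lim_kH_k$ and $F=F_{H_\infty}$. Since $H_\infty$ tends to $0$ at
infinity, $y^\alpha\Fb(y)$ has a finite positive limit. Moreover
$\int(H_\infty-H_k)\,dF_0\le n_k^{-2}$. Hence
$F(x)-F_{H_k}(x)=o(\omega_{n_k})$, and the laws of samples of size $n_k$ under
$F$ and $F_{H_k}$ are at total variation distance $O(1/n_k)$. It follows that
$\bP_F(|T_{n_k}-F(x)|\ge c\,\omega_{n_k})\ge1/2$ for large $k$, which is a
contradiction.

\section{Appendix}

Lemma \ref{lemknown} collects the classical results used above. Lemma
\ref{lemext} is the extrapolation inequality. Its proof eliminates one power at
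a time, as in the classical methods for accelerating convergence \cite{Sha}.

\begin{lem}\label{lemknown}\mbox{}
\begin{itemize}
\item[(a)] Let $S_n$ be the empirical version of a continuous survival function
$S$, and let $0<g\le1/2$. Then
$\bE\sup_y\big(|S_n(y)-S(y)|/\max(S(y),g)\big)^2\le12/(ng)$.
\item[(b)] Consider square integrable martingales starting from $0$, with jumps
bounded by constants which tend to $0$. If their terminal predictable
variations tend to $1$ in probability, then their terminal values converge in
distribution to $\cN(0,1)$.
\item[(c)] If a martingale $M$ starts from $0$, has jumps bounded by $b$ and
has predictable variation at most $s^2$, then
$\bP(\sup|M|\ge y)\le2\exp\big(-y^2/(2s^2+2by)\big)$.
\item[(d)] Let $\xi_i\ge0$ be i.i.d.\ with $\bP(\xi_1>y)\sim cy^{-\zeta}$,
where $c>0$ and $1<\zeta<2$. Then $n^{-1/\zeta}\sum_{i\le n}(\xi_i-\bE\xi_1)$
converges in distribution to a nondegenerate stable law of index $\zeta$.
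\item[(e)] Suppose that, for each real $u$,
$\log(d\bP_{n,u}/d\bP_{n,0})=u\Delta_n-u^2/2+\oP(1)$ under $\bP_{n,0}$, where
$\Delta_n\cvl\cN(0,1)$. Suppose also that
$(\vartheta_n(u)-\vartheta_n(0))/s_n\to-u$. Then, for $w$ and $N$ as in Theorem
\ref{thlow} and all estimators $T_n$,
\[
\sup_{U\text{ finite}}\ \liminf_{n\to\infty}\ \max_{u\in U}\
\bE_{n,u}\,w\big(|T_n-\vartheta_n(u)|/s_n\big)\ge\bE\,w(|N|).
\]
\end{itemize}
\end{lem}

\noindent\emph{Proof.} For (a), let $U_n$ be the uniform empirical distribution
function. Apply Doob's $L^2$ inequality to the reverse martingale $U_n(u)/u-1$
on $[g,1]$, and to the martingale $(U_n(u)-u)/(1-u)$ on $[0,g]$. The two ranges
contribute at most $4/(ng)$ and $8/(ng)$. For (b) to (e), see respectively
\cite[Theorem II.5.1]{ABGK}, \cite[Lemma 2.1]{vdG},
\cite[Section XVII.5]{Fel} and \cite[Theorem 3.11.5]{vdVW}.

\begin{lem}\label{lemext}
Let $q=2^{-a}$ and $\lambda=(1+q)/(1-q)$. For all $d\ge0$, $Q\in\mathcal E_d$
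and $s>0$,
\[
\sup_{x\ge s}|Q(x)|\le\lambda^d\sup_{s\le x\le2^{d+1}s}|Q(x)| .
\]
\end{lem}

\noindent\emph{Proof.} We argue by induction on $d$. For $d=0$, the function
$Q$ is constant. Let $d\ge1$, and let $B$ be the supremum on the right side.
Put $q_d=2^{-\alpha_d}\le q$. The function $Q_1(x)=Q(2x)-q_dQ(x)$ belongs to
$\mathcal E_{d-1}$, and $|Q_1|\le(1+q)B$ on $[s,2^ds]$. By the induction
hypothesis,
\[
|Q_1|\le\lambda^{d-1}(1+q)B=(1-q)\lambda^dB\qquad\text{on }[s,\infty).
\]
Consequently, if $x\ge s$ and $|Q(x)|\le\lambda^dB$, then
\[
|Q(2x)|\le q\lambda^dB+(1-q)\lambda^dB=\lambda^dB .
\]
The bound holds on $[s,2s]$, and so it holds on $[s,\infty)$.

\end{document}
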